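# A Short Proof of the Limit Theory for IVX Tests of Parameter Instability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Katsouris (2023a, Theorem 2) gives the null limit of the sup IVX-Wald statistic for a break in a predictive regression, at every degree of persistence of the predictors. His proof rests on a list of moment limits, covering six regimes, quoted from the IVX literature. We give a proof that uses no IVX limit theory. The instrument is symmetric in its own root and that of the predictor, which supplies the bounds we need. Two telescoping identities then give the sample moments, and only the two cases that appear in the conclusion have to be distinguished. We state two conditions that the original argument uses tacitly, and we correct the limit formula for several nearly integrated predictors.

*JEL classification:* C12, C22, C26.

**Keywords:** Predictive regression, structural break, IVX, summation by parts, martingale central limit theorem.

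## 1 Introduction

The IVX method of Phillips and Magdalinos (2009) (PM) and Kostakis, Magdalinos and Stamatogiannis (2015) (KMS) gives chi-squared predictability tests whatever the persistence of the predictors. Katsouris (2023a) asks whether this robustness survives a search over break dates. His main result, Theorem 2, says that the limit of Andrews (1993) holds for stationary and mildly integrated predictors. For more persistent predictors, a random matrix takes the place of the break fraction.

The conclusion has two cases, but the moment lemma behind it distinguishes six regimes for the cross moment and four for the variance. That lemma is stated without proof. We prove the theorem from the model, using three observations.

(i) The instrument is a filter of the innovations that does not change when the two autoregressive roots are exchanged. One argument therefore bounds it in every regime.

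(ii) One summation by parts gives the cross moment of instrument and predictor. A second, exact identity expresses the variance of the instrument through that cross moment. The instrument is never replaced by an approximating process.

(iii) The subsample inverses cancel from the Wald statistic before any limit is taken. What remains is a continuous function of the sample moments, uniformly in the break date.

**Related Literature.** The closest work is Katsouris (2023a) and its companion, Katsouris (2023b). Both draw their moment limits from PM, where the instrument is approximated by a mildly integrated process or by the predictor, according to which root is closer to one. The cancellation in (iii) is Katsouris's. He performs it on the limit matrices, whose invertibility at every break date is not established.

Several other ingredients are also borrowed. Summing the recursion for a product of two autoregressions is a device of Magdalinos and Phillips (2009) and PM. The relation between predictor and instrument in (A.6) is equivalent to a representation in PM. Magdalinos and Petrova (2025) treat a scalar regressor across all regimes, and we follow them in using uniform integrability and a normalisation built from the product of the two roots.

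Demetrescu et al. (2023) develop subsample IVX predictability tests that allow heteroskedasticity. Holberg and Ditlevsen (2023) build on PM to prove uniform validity of the full-sample test. Fei (2024) also studies IVX tests of predictability and a break; we have not compared our proof with that paper's. Nonpivotal limits of least squares break tests appear in Hansen (2000) and Georgiev et al. (2018).

**Outline.** Section 2 sets out the model and the statistic. Section 3 states the results and compares them with the original statements. Section 4 concludes, and Appendix A contains the proofs.

## 2 Econometric Model and Assumptions

Limits are taken as $T\to\infty$. The symbol $\Rightarrow$ denotes weak convergence, and $a\wedge b=\min(a,b)$.

### 2.1 The Predictive Regression

Under the null hypothesis of no break,
$$
y_t=\alpha+\beta'x_{t-1}+u_t,\qquad x_t=(I_p-CT^{-\gamma})x_{t-1}+v_t,\qquad 1\le t\le T. \tag{2.1}
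$$
Here $x_0=O_p(1)$, $C=\operatorname{diag}(c_1,\dots,c_p)$ with $c_i>0$, and $\gamma\ge0$. The value $\gamma=0$ denotes the stationary case, in which $c_i<2$.

**Assumption 1.** The sequence $e_t=(u_t,v_t')'$ is adapted to a filtration $(\mathcal F_t)$, and:

- A1. $\mathbb E(e_t\mid\mathcal F_{t-1})=0$.
- A2. $\mathbb E(e_te_t'\mid\mathcal F_{t-1})=\Sigma>0$, with diagonal blocks $\sigma^2$ and $\Omega$.
- A3. The variables $|e_t|^2$ are uniformly integrable.

**Remark 1.** Katsouris (2023a) lists A1 and A2 and then invokes a functional central limit theorem. That step needs a further condition: independent $e_t$ with $\mathbb P(e_t\ne0)=2^{-t}$ can satisfy A1 and A2, yet eventually vanish. Condition A3 holds if the $e_t$ are identically distributed, or have bounded moments of some order above two.

### 2.2 The IVX Filtration and the Test Statistic

Fix $\delta\in(0,1)$ and $C_z=\operatorname{diag}(d_1,\dots,d_p)$ with $d_i>0$. The instrument is
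$$
z_t=(I_p-C_zT^{-\delta})z_{t-1}+\Delta x_t,\qquad z_0=0. \tag{2.2}
$$

**Assumption 2.** If $\gamma=\delta$, the matrix with entries $\Omega_{ij}/\{(c_i+c_j)(d_i+c_j)\}$ is nonsingular.

**Remark 2.** This is instrument relevance. The original proof uses it when it inverts the limiting cross moment. It is automatic if $C_z$ or $C$ is a multiple of $I_p$, because $[\Omega_{ij}/(c_i+c_j)]=\int_0^\infty e^{-Cs}\Omega e^{-Cs}ds>0$. In particular it holds for $p=1$ and for the usual choice $C_z=I_p$. It can fail otherwise, for example when $c=(2,1)$, $d=(1,7)$, $\Omega_{11}=\Omega_{22}=1$ and $\Omega_{12}^2=27/32$.

Let $\Pi=[\pi_1,\pi_2]\subset(0,1)$. For $k=\lfloor T\pi\rfloor$, put $\mathcal I_1=\{1,\dots,k\}$ and $\mathcal I_2=\{k+1,\dots,T\}$. As in the original proof, variables are centred at the full-sample means $\bar y,\bar x,\bar u$ of $y_t,x_{t-1},u_t$. For $i=1,2$, define
$$
A_i=\sum_{t\in\mathcal I_i}z_{t-1}(x_{t-1}-\bar x)',\qquad 
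\tilde\beta_i=A_i^{-1}\sum_{t\in\mathcal I_i}z_{t-1}(y_t-\bar y),
$$
$$
S_i=\hat\sigma_i^2\sum_{t\in\mathcal I_i}z_{t-1}z_{t-1}'-\hat\omega_i|\mathcal I_i|\,\bar z_i\bar z_i',\qquad 
Q_i=A_i^{-1}S_i(A_i')^{-1}.
$$
Here $\bar z_i$ is the mean of $z_{t-1}$ over $\mathcal I_i$. The estimators satisfy $\hat\sigma_i^2=\sigma^2+o_p(1)$ and $\hat\omega_i=O_p(1)$ uniformly on $\Pi$. This covers the statistic with the KMS correction and without it ($\hat\omega_i=0$). The IVX-Wald statistic for a break at $k$ is
$$
\mathcal W^{IVX}_\beta(\pi)=(\tilde\beta_1-\tilde\beta_2)'(Q_1+Q_2)^{-1}(\tilde\beta_1-\tilde\beta_2). \tag{2.3}
$$
At a date where $A_1$ or $A_2$ is singular, we define it by the equivalent expression (A.8).

## 3 Structural Break and Joint Predictability Testing

Let $B_e=(B_u,B_v')'$ be a Brownian motion with covariance $\Sigma$. For $\gamma\ge1$, set
$$
C_0=C\,\mathbf 1\{\gamma=1\},\qquad J(\pi)=\int_0^\pi e^{-C_0(\pi-s)}dB_v(s),\qquad \underline J=J-\int_0^1J(s)\,ds.
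$$
Thus $J=B_v$ when $\gamma>1$.

### 3.1 Least Squares Estimation

The least squares result of Katsouris (2023a) is a by-product of our preliminary estimates. Let $\hat\theta_i$ be the OLS estimator of $(\alpha,\beta')'$ on $\mathcal I_i$, with design matrix $X_i$. For a consistent $\hat\sigma^2$, put
$$
\mathcal W^{OLS}(\pi)=\hat\sigma^{-2}(\hat\theta_1-\hat\theta_2)'\big[(X_1'X_1)^{-1}+(X_2'X_2)^{-1}\big]^{-1}(\hat\theta_1-\hat\theta_2).
$$

**Theorem 1.** Suppose that (2.1) and Assumption 1 hold with $\gamma=1$. Write $\tilde J=(1,J')'$, $G_\pi=\int_0^\pi\tilde J\tilde J'ds$ and $H_\pi=\sigma^{-1}\int_0^\pi\tilde J\,dB_u$. Then
$$
\sup_{\Pi}\mathcal W^{OLS}\Rightarrow\sup_{\pi\in\Pi}\ n_\pi'\,(G_\pi-G_\pi G_1^{-1}G_\pi)\,n_\pi,
$$
where $n_\pi=G_\pi^{-1}H_\pi-(G_1-G_\pi)^{-1}(H_1-H_\pi)$.

### 3.2 IVX Estimation

**Theorem 2.** Suppose that (2.1) and Assumptions 1 and 2 hold, with any $\gamma\ge0$. Let $B$ be a standard $p$-dimensional Brownian motion independent of $B_e$. Then
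$$
\sup_{\Pi}\mathcal W^{IVX}_\beta\Rightarrow\sup_{\pi\in\Pi}N(\pi)'M(\pi)^{-1}N(\pi),
$$
where
$$
N(\pi)=B(\pi)-R(\pi)B(1),
$$
$$
M(\pi)=\pi(I_p-R(\pi))(I_p-R(\pi))'+(1-\pi)R(\pi)R(\pi)',
$$
and
$$
R(\pi)=\begin{cases}\pi I_p,&\gamma<1,\\[2pt] \Lambda^{-1}\Phi(\pi)\Phi(1)^{-1}\Lambda,&\gamma\ge1.\end{cases}
$$
In the second case,
$$
\Phi(\pi)=\pi\Omega+\int_0^\pi dJ\,\underline J',\qquad \Lambda=C_zV^{1/2},\qquad V_{ij}=\frac{\Omega_{ij}}{d_i+d_j},
$$
and $\Phi(1)$ is almost surely invertible.

**Remark 3.** The original statement uses one letter for $B$ and for the motion that drives $J$. We distinguish them: the latter has covariance $\Omega$, and the two are independent, as Lemma 1(iii) of that paper intends. With this reading, our limit is the original one for every $p$ when $\gamma<1$, and for every $\gamma$ when $p=1$.

When $p>1$ and $\gamma\ge1$, we make two corrections.

- The stochastic integral is $\int dJ\,\underline J'$ rather than its transpose, because the instrument is the left factor in $A_i$.
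- The matrix $\Lambda$ is retained. The last steps of the original proof cancel $V^{1/2}$ and $C_z$ across matrices with which they need not commute.

In this case we prove the corrected formula and make no claim for the printed one.

**Corollary 1.** If $\gamma<1$, the limit in Theorem 2 is $\sup_{\pi\in\Pi}|B(\pi)-\pi B(1)|^2/\{\pi(1-\pi)\}$.

Let $\mathcal W_T^{IVX}=\tilde\beta'Q^{-1}\tilde\beta$ be the predictability statistic, with $\tilde\beta$, $S$ and $Q$ computed as in Section 2.2 on the whole sample.

**Corollary 2.** Under the conditions of Theorem 2 and $\beta=0$,
$$
\mathcal W_T^{IVX}+\sup_\Pi\mathcal W_\beta^{IVX}\Rightarrow |B(1)|^2+\sup_\Pi N'M^{-1}N.
$$
The first term is $\chi^2_p$. If $\gamma<1$, it is independent of the second.

## 4 Conclusion

The limit of the sup IVX-Wald statistic follows from the two recursions that define the predictor and the instrument. Up to deterministic weights, their cross moment is asymptotically $T^{-1}\sum_{t\le T\pi}\Delta x_t\,x_t'$. The limit of this sum is linear in $\pi$ when $\gamma<1$ and contains a stochastic integral when $\gamma\ge1$. This accounts for the two cases of Theorem 2. The ordering of $\gamma$ and $\delta$ affects only rates and constants that cancel from the statistic.

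## Appendix A: Asymptotic Theory

Write
$$
\rho_i=1-c_iT^{-\gamma},\qquad r_i=1-d_iT^{-\delta},\qquad h=T^{\gamma\wedge\delta},\qquad s_t=v_1+\dots+v_t.
$$
An unmarked $\sum$ runs over $1\le t\le k=\lfloor T\pi\rfloor$. The symbols $O_p$ and $o_p$ are uniform in $k\le T$. All limit processes are continuous, so weak convergence may be read in the uniform norm.

### A.1 Standard Facts

We use four standard facts, none of which concerns the instrument.

**(F1) Martingale functional central limit theorem** (Helland, 1982). Let $\eta_{Tt}$ be a vector martingale difference array. Suppose that $\sum\mathbb E(\eta_{Tt}\eta_{Tt}'\mid\mathcal F_{t-1})\to_p\pi\Xi$ for each $\pi$, with $\Xi$ constant. Suppose also that $\sum_{t\le T}\mathbb E(|\eta_{Tt}|^2;|\eta_{Tt}|>\epsilon)\to0$ for each $\epsilon>0$. Then $\sum\eta_{Tt}$ converges weakly to a Brownian motion with covariance $\Xi$. In particular, $T^{-1/2}\sum e_t\Rightarrow B_e$.

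**(F2) Doob's inequality.** For adapted $f_t$, we have $\sum f_{t-1}e_t=O_p\big((T\max_t\mathbb Ef_t^2)^{1/2}\big)$.

**(F3) Truncation.** We have $\sum v_tv_t'=k\Omega+o_p(T)$. Moreover, the variables $(\sum_j a_jv_{ij})^2$, over all deterministic weights with $\sum_j a_j^2\le1$, are uniformly integrable.

Indeed, by A3, truncating and recentring splits $v_tv_t'-\Omega$ into a bounded martingale difference and a remainder that is uniformly small in $L^1$. The bounded part has partial sums $O_p(\sqrt T)$. Likewise, $v_{it}$ splits into a bounded martingale difference and one that is uniformly small in $L^2$. Weighted sums of the first are uniformly sub-Gaussian by Azuma's inequality. Those of the second are small in $L^2$ by orthogonality.

**(F4) Nearly integrated limits** (cf. Phillips, 1987). If $\gamma\ge1$ and $x_0=0$, then
$$
\Big(T^{-1/2}x_k,\ T^{-1}\sum e_tx_{t-1}'\Big)\Rightarrow\Big(J(\pi),\ \int_0^\pi dB_e\,J'\Big),
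$$
jointly with any process that converges jointly with $T^{-1/2}\sum e_t$.

The first limit follows by continuous mapping from $x_{it}=s_{it}-(1-\rho_i)\sum_{j=1}^t\rho_i^{j-1}s_{i,t-j}$. For the second, freeze $x_{t-1}$ at the start of each of $n$ equal blocks. The frozen sum converges to a Riemann sum for the Itô integral. Since $\mathbb E|x_t-x_{t'}|^2=O(|t-t'|)$, Doob's inequality bounds the mean square of the maximal error by $O(1/n+1/T)$. Now let $n\to\infty$ (Billingsley, 1999, Theorem 3.2).

### A.2 The Sample Moments

Define
$$
\Psi_T=\frac1{Th}\sum z_{t-1}(x_{t-1}-\bar x)',\qquad V_T=\frac1{Th}\sum z_{t-1}z_{t-1}',
$$
$$
m_T=\frac1{T\sqrt h}\sum z_{t-1},\qquad U_T=\frac1{\sqrt{Th}}\sum z_{t-1}(u_t-\bar u).
$$
The limits involve the constants
$$
\kappa_{ij}=\lim h(1-r_i\rho_j)=d_i\mathbf 1\{\delta\le\gamma\}+c_j\mathbf 1\{\gamma\le\delta\}>0,
$$
$$
\Gamma_{ij}=\frac{\Omega_{ij}}{c_i+c_j-c_ic_j\mathbf 1\{\gamma=0\}},\qquad P_{ij}=\frac{\Gamma_{ij}c_j}{\kappa_{ij}}.
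$$

**Lemma 1.** Under Assumption 1,
$$
(\Psi_T,V_T,m_T,U_T)\Rightarrow\big(\Psi(\pi),\ \pi V,\ 0,\ \sigma V^{1/2}B(\pi)\big),
$$
where $V>0$ is constant and $B$ is independent of $B_e$. If $\gamma<1$, then $\Psi(\pi)=\pi P$. If $\gamma\ge1$, then $\Psi=C_z^{-1}\Phi$ and $V$ is as in Theorem 2.

*Proof.* Until Step 5, take $x_0=0$ and set all sequences to zero for $t\le0$.

**Step 1: bounds from symmetry.** Fix a coordinate and drop its index. Let $K_\theta=(1-\theta L)^{-1}$, where $L$ is the lag operator. Write $\|\cdot\|_q$ for the $\ell^q$ norm of the coefficients of a filter. For $\theta\in\{\rho,r\}$,
$$
\|\Delta K_\theta\|_1=1+\frac{1-\theta}{1-|\theta|}=O(1),\qquad 
(K_\theta v)_k=(1-\theta)\sum_{j\ge1}\theta^{j-1}(s_k-s_{k-j}).
$$
Hence $(K_\theta v)_k=O_p(\sqrt T)$. This improves to $o_p(\sqrt T)$ if $T(1-|\theta|)\to\infty$. In that case the lags $j>\epsilon T$ have vanishing total absolute weight, and the other lags are controlled by the modulus of continuity of $T^{-1/2}s_k\Rightarrow B_v$. Since $x=K_\rho v$,
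$$
\max_t\mathbb Ex_t^2=O(T^{\gamma\wedge1}),\qquad x_k=O_p(\sqrt T),\qquad x_k=o_p(\sqrt T)\ \text{ if }\gamma<1. \tag{A.1}
$$

The instrument $z=\Delta K_rK_\rho v$ is symmetric in $r$ and $\rho$. Put $(\theta_1,\theta_2)=(\rho,r)$ if $\gamma\le\delta$, and $(r,\rho)$ otherwise. Then
$$
z=(\Delta K_{\theta_2})K_{\theta_1}v,\qquad 
\sum z_t=\big((\Delta K_{\theta_2})K_{\theta_1}s\big)_k,\qquad 
\|K_{\theta_1}\|_2^2\le\|K_{\theta_1}\|_1=O(h).
$$
The filter $\Delta K_{\theta_2}$ has bounded $\ell^1$ norm, so it preserves orders of magnitude in $\ell^\infty$ and $\ell^2$. Using $h=o(T)$ and (F3), we obtain
$$
z_k=o_p(\sqrt T),\qquad \sum z_{t-1}=O_p(h\sqrt T),\qquad \{z_t^2/h\}_{t,T}\text{ is uniformly integrable}. \tag{A.2}
$$
In particular, $m_T=O_p(\sqrt{h/T})=o_p(1)$.

**Step 2: the cross moment.** For any scalar sequence $f_t$ and $|\theta|\le1$, the recursion for $x_t$ gives
$$
(f_t-\theta f_{t-1})x_{jt}=\Delta(f_tx_{jt})+(1-\theta\rho_j)f_{t-1}x_{j,t-1}-\theta f_{t-1}v_{jt}.
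$$
Suppose that $f$ is adapted, with $f_k=o_p(\sqrt T)$ and $\max_t\mathbb Ef_t^2=o(T)$. Summing, and using (A.1) and (F2),
$$
\sum(f_t-\theta f_{t-1})x_{jt}=(1-\theta\rho_j)\sum f_{t-1}x_{j,t-1}+o_p(T). \tag{A.3}
$$
Let $P_T=(Th)^{-1}\sum z_{t-1}x_{t-1}'$. The choice $(f,\theta)=(z_i,r_i)$ gives, for every $\gamma$,
$$
(\kappa_{ij}+o(1))\,P_{T,ij}=T^{-1}\sum\Delta x_{it}\,x_{jt}+o_p(1). \tag{A.4}
$$

If $\gamma<1$, then (A.3) also applies to $f=x_i$. With $\theta=\rho_i$, its left side is $\sum v_{it}x_{jt}=k\Omega_{ij}+o_p(T)$, by (F2) and (F3). With $\theta=1$, its left side is the sum in (A.4). Comparing the two,
$$
T^{-1}\sum\Delta x_{it}\,x_{jt}=\frac{1-\rho_j}{1-\rho_i\rho_j}\,\pi\Omega_{ij}+o_p(1)=\pi\Gamma_{ij}c_j+o_p(1),
$$
because the ratio equals $c_j/(c_i+c_j-c_ic_jT^{-\gamma})$. Thus $P_T=\pi P+o_p(1)$. The centring term $(Th)^{-1}(\sum z_{t-1})\bar x'$ is $o_p(1)$ by (A.1) and (A.2). Hence $\Psi_T=\pi P+o_p(1)$.

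If $\gamma\ge1$, then $h=T^\delta$ and $\kappa_{ij}=d_i$. Write $\Delta x_tx_t'=\Delta x_t\Delta x_t'+\Delta x_tx_{t-1}'$ and substitute $\Delta x_t=v_t-CT^{-\gamma}x_{t-1}$. Then (A.4), (F3) and (F4) give
$$
C_zP_T\Rightarrow\pi\Omega+\int_0^\pi dJ\,J'. \tag{A.5}
$$
For the centring term, put $w_t=x_t-z_t$. For every $\gamma$, (2.2) says that
$$
\Delta w_t=C_zT^{-\delta}z_{t-1}. \tag{A.6}
$$
In the present case, therefore, $C_z(Th)^{-1}(\sum z_{t-1})\bar x'=T^{-1}w_k\bar x'\Rightarrow J(\pi)\int_0^1J'ds$. Subtracting this from (A.5) gives $C_z\Psi_T\Rightarrow\Phi$.

**Step 3: the variance from the cross moment.** Expand $\Delta(w_{it}w_{jt})$ by (A.6), substitute $w_{t-1}=x_{t-1}-z_{t-1}$, and sum. This gives the exact identity
$$
(d_i+d_j-d_id_jT^{-\delta})\,V_{T,ij}=d_iP_{T,ij}+d_jP_{T,ji}-\frac{T^{\delta}}{Th}\,w_{ik}w_{jk}. \tag{A.7}
$$
Fix $\pi$. If $\gamma<1$, the last term has mean absolute value $O(T^{\max(\gamma,\delta)-1})=o(1)$, by (A.1) and (A.2). So $V_T\to_p\pi V$, with
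$$
V_{ij}=(d_iP_{ij}+d_jP_{ji})/(d_i+d_j).
$$
If $\gamma\ge1$, then by (A.5) and Itô's formula the right side of (A.7) converges to
$$
2\pi\Omega_{ij}+\int_0^\pi(J_j\,dJ_i+J_i\,dJ_j)-J_i(\pi)J_j(\pi)=\pi\Omega_{ij}.
$$
So $V_T\to_p\pi V$, with $V_{ij}=\Omega_{ij}/(d_i+d_j)$. In both cases the convergence is uniform in $\pi$, since each quadratic form $a'V_Ta$ is nondecreasing and has a continuous limit.

Both formulas give $V_{ii}>0$. Choose $\lambda>0$ with $\Omega\ge\lambda\operatorname{diag}\Omega$. We have $z_t=\sum_{j<t}D_jv_{t-j}$ with deterministic diagonal $D_j$, so
$$
\mathbb Ez_tz_t'=\sum_{j<t}D_j\Omega D_j\ge\lambda\operatorname{diag}\mathbb Ez_tz_t'.
$$
Uniform integrability gives $\mathbb EV_T(1)\to V$. Hence $V\ge\lambda\operatorname{diag}V>0$.

**Step 4: the score.** Put $\xi_t=z_{t-1}/\sqrt h$ and apply (F1) to $T^{-1/2}(e_t',\xi_t'u_t)'$. The summed conditional covariance has diagonal blocks $(k/T)\Sigma$ and $\sigma^2V_T$. Its off-diagonal block is $m_T\,\mathbb E(u_1e_1')=o_p(1)$. For any $b>0$,
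$$
\mathbb E\big(|\xi_tu_t|^2;|\xi_tu_t|>\epsilon\sqrt T\big)\le\sigma^2\,\mathbb E\big(|\xi_t|^2;|\xi_t|>b\big)+b^2\,\mathbb E\big(u_t^2;|u_t|>\epsilon\sqrt T/b\big).
$$
Let $T\to\infty$ and then $b\to\infty$. By A3 and (A.2), the right side vanishes uniformly in $t$, which gives the Lindeberg condition.

The limit is therefore $(B_e,\sigma V^{1/2}B)$ with independent components. By (F4), the convergence is joint with that of Step 2. Centring $u_t$ changes the score by $\sqrt T\,\bar u\,m_T=o_p(1)$.

**Step 5: the initial value.** A general $x_0=O_p(1)$ adds $\rho_i^tx_{i0}$ to $x_{it}$. To $z_{it}$ it adds
$$
\zeta_{it}=-x_{i0}(1-\rho_i)\sum_{j=1}^tr_i^{t-j}\rho_i^{j-1}.
$$
The deterministic coefficients of $x_{i0}$ here are bounded, and their absolute sum over $t$ is $O(T^\delta)$. By (F2) and (A.1),
$$
\sum(|\zeta_t|+|\zeta_t|^2)=O_p(T^\delta),\qquad \sum\zeta_{t-1}u_t=O_p(T^{\delta/2}),
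$$
$$
\sum\zeta_{t-1}(x_{t-1}-\bar x)'=O_p\big(T^{\delta+(\gamma\wedge1)/2}\big)=o_p(Th).
$$
The remaining change in $Th\,\Psi_T$ pairs the instrument of Steps 1–4 with the centred sequences $\rho_j^{t-1}x_{j0}$. These have size and total variation $O_p(1)$, so Abel summation and (A.2) bound the change by $O_p(h\sqrt T)$. Thus $\Psi_T$, $m_T$ and $U_T$ change by $o_p(1)$. So does $V_T$, by the Cauchy–Schwarz inequality. ∎

**Lemma 2.** Under Assumptions 1 and 2, $\Psi(1)$ is almost surely invertible.

*Proof.* Let $\gamma<1$. The matrix $\Gamma$ is positive definite: it equals $\int_0^\infty e^{-Cs}\Omega e^{-Cs}ds$ if $\gamma>0$, and $\sum_{j\ge0}(I_p-C)^j\Omega(I_p-C)^j$ if $\gamma=0$. Now $P=\Gamma$ for $\gamma<\delta$, and $P=C_z^{-1}\Gamma C$ for $\gamma>\delta$. Assumption 2 covers $\gamma=\delta$.

Let $\gamma\ge1$, and put $q(s)=(s^2,\dots,s^{p+1})'$. Replacing $J$ by $J+\lambda q$ turns $\Phi(1)$ into a quadratic polynomial in $\lambda$. Its leading coefficient has entries
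$$
\int_0^1ms^{m-1}\Big(s^n-\frac1{n+1}\Big)ds=(m-1)\cdot\frac1{m+n}\cdot\frac n{n+1},\qquad 2\le m,n\le p+1.
$$
This is a Cauchy matrix with rescaled rows and columns, so it is invertible. The determinant of the shifted $\Phi(1)$ therefore has finitely many zeros in $\lambda$. By Fubini's theorem, it is almost surely nonzero for some fixed $\lambda$.

The shift adds a smooth deterministic drift to $B_v$. By the Cameron–Martin theorem, the laws of $J+\lambda q$ and $J$ have the same null sets. Hence $\det\Phi(1)\ne0$ almost surely. ∎

### A.3 Proofs of the Main Results

**Proof of Theorem 1.** The statistic is unchanged if the regressors are rescaled to $\tilde x_t=(1,T^{-1/2}x_t')'$. By (F4),
$$
\Big(T^{-1}\sum\tilde x_{t-1}\tilde x_{t-1}',\ T^{-1/2}\sum\tilde x_{t-1}u_t\Big)\Rightarrow(G_\pi,\sigma H_\pi).
$$
The initial value contributes $O_p(T^{-1/2})$ to each sum.

No nontrivial linear combination of $1$ and the coordinates of $J$ vanishes on an interval, since $J$ has quadratic variation $\pi\Omega$. Thus $G_\pi\ge G_{\pi_1}>0$ and $G_1-G_\pi\ge G_1-G_{\pi_2}>0$ on $\Pi$. The result follows by continuous mapping and the identity
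$$
[G_\pi^{-1}+(G_1-G_\pi)^{-1}]^{-1}=G_\pi-G_\pi G_1^{-1}G_\pi.\qquad∎
$$

**Proof of Theorem 2.** By Lemma 1, uniformly on $\Pi$,
$$
\frac{S_1}{Th}=\sigma^2\pi V+o_p(1),\qquad \frac{S_2}{Th}=\sigma^2(1-\pi)V+o_p(1).
$$
The terms in $\hat\omega_i$ vanish because they are quadratic in $m_T$. By Lemma 2, $A_1+A_2$ is invertible with probability tending to one.

Under the null hypothesis, $\tilde\beta_i-\beta=A_i^{-1}g_i$, where $g_i=\sum_{t\in\mathcal I_i}z_{t-1}(u_t-\bar u)$. Put
$$
\hat R=A_1(A_1+A_2)^{-1},\qquad F=(I_p-\hat R)A_1=\hat RA_2.
$$
The two expressions for $F$ give
$$
F(\tilde\beta_1-\tilde\beta_2)=g_1-\hat R(g_1+g_2)=:\hat N,
$$
$$
F(Q_1+Q_2)F'=(I_p-\hat R)S_1(I_p-\hat R)'+\hat RS_2\hat R'=:\hat M.
$$
The matrix $F$ is invertible whenever $A_1$ and $A_2$ are. Hence
$$
\mathcal W_\beta^{IVX}(\pi)=\hat N'\hat M^{-1}\hat N, \tag{A.8}
$$
and the right side involves neither $A_1^{-1}$ nor $A_2^{-1}$.

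By Lemmas 1 and 2, $\hat R\Rightarrow\Psi(\pi)\Psi(1)^{-1}=V^{1/2}R(\pi)V^{-1/2}$, and jointly
$$
\frac{\hat N}{\sqrt{Th}}\Rightarrow\sigma V^{1/2}N(\pi),\qquad \frac{\hat M}{Th}\Rightarrow\sigma^2V^{1/2}M(\pi)V^{1/2}.
$$
Finally,
$$
M(\pi)=\pi(1-\pi)I_p+(R(\pi)-\pi I_p)(R(\pi)-\pi I_p)'\ge\pi_1(1-\pi_2)I_p\quad\text{on }\Pi.
$$
The continuous mapping theorem therefore applies to the supremum of (A.8), and the factors $\sigma V^{1/2}$ cancel. ∎

**Proof of Corollaries 1 and 2.** If $\gamma<1$, then $N(\pi)=B(\pi)-\pi B(1)$ and $M(\pi)=\pi(1-\pi)I_p$. This proves Corollary 1.

If $\beta=0$, then $\mathcal W_T^{IVX}=(g_1+g_2)'S^{-1}(g_1+g_2)\Rightarrow|B(1)|^2$, jointly with the limit of (A.8). When $\gamma<1$, independence holds because the Brownian bridge $B(\pi)-\pi B(1)$ is independent of $B(1)$. ∎
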